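# Learning Poisson Multinomial Distributions in High Dimension: The Exact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn, within total variation distance $\epsilon$, the law of a histogram formed by $n$ clients who independently draw one of $k$ letters from their own unknown distributions. Such a law is called a Poisson multinomial distribution (PMD), and it describes the output of a shuffler. The problem was understood for fixed $k$ and left open in high dimension. We determine its sample complexity up to logarithmic factors, for every $n$ and every $\epsilon\ge k^{-O(1)}$. For large $n$ and $\epsilon\ge 1/k$, the answer is $\tilde\Theta(k^2/\epsilon^3)$. As $\epsilon$ decreases, the exponents change infinitely often. The main step shows that almost all clients of an arbitrary PMD are hidden by the others, in the sense of the ternary $|\chi|^2$-divergence used to analyze the privacy of shuffling.

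## 1 Introduction

An $(n,k)$-PMD is the law of a sum of $n$ independent random vectors with values in $\{e_1,\dots,e_k\}$. These distributions occur in anonymous games, in property testing [VV11], and in the shuffle model of privacy.

For fixed $k$, PMDs can be learned from $\tilde O(1/\epsilon^2)$ samples, regardless of $n$. The known bounds of this form are exponential in $k$, for example $k^{4k}\log^{2k}(k/\epsilon)/\epsilon^2$ [DKS16]. A bound of $\mathrm{poly}(k/\epsilon)$ is also known, obtained by enumerating a component with more than $k^{26}/\epsilon^8$ summands [DKT15]. The lower bound recorded in these works is $\Omega(k/\epsilon^2)$. Both [DKS16] and [DDKT16] leave the complexity of learning in high dimension open. We settle the sample complexity. Our learner takes exponential time, and the computational question remains open.

Our starting point is the privacy analysis of Girgis, Data and Diggavi [GDD21]. They write each client's distribution as a mixture, condition on the components, and use convexity and monotonicity to bound a ternary divergence of the shuffled histogram. Their bound does not depend on the alphabet size. We observe that, once its third argument is fixed, the ternary divergence is a squared Hilbert norm on perturbations of the clients. Rounding errors therefore add in squares, which they need not do in total variation. The obstacle is that [GDD21] assumes local differential privacy, whereas the clients of a PMD need not overlap at all.

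Our contributions are as follows.

- We prove matching upper and lower bounds on the sample complexity (Theorems 1–3). In particular, no bound of the form $\mathrm{poly}(k,\log(1/\epsilon))/\epsilon^2$ is possible.
- We replace the privacy assumption by an entropy argument. Every PMD contains $\tilde O(k/\theta^2)$ clients that hide each remaining client at level $\theta$ (Theorem 5).
- We obtain proper $\epsilon$-covers of logarithmic size $\tilde O(k^2/\epsilon)$, and smaller ones when $\epsilon$ is very small (Theorem 4).

**Related work:**

- *Learning and covering.* The case $k=2$ is treated in [DDS12]. Moment matching underlies the approximations and covers of [Roo02, DP15, DKT15, DKS16]. The moment-matching covers have logarithmic size exponential in $k$. The nearly matching lower bounds in [DKS16, DDKT16] concern $\epsilon$ very small in terms of $k$.
- *Shuffling.* The ternary divergence was introduced in [WBK19], and mixture decompositions of local randomizers were used in [BBGN19, FMT21].
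- *Other tools.* We use Lindeberg's replacement method, Maurey's random rounding [Pis81], and iterated Poincaré inequalities as in [AW15].

**Paper organization:** Section 2 gives preliminaries, and Section 3 states the results. Section 4 derives the upper bound from a covering theorem, which Section 5 proves. Section 6 proves the lower bound.

## 2 Preliminaries and Problem Formulation

Products of signed measures on $\mathbb Z^k$ denote convolutions, and a *law* is a probability measure. Let $z_a$ be the point mass at $e_a$. We identify a client $p$ with $\sum_ap_az_a$, so that a PMD is a product of clients. Put
$$w_{ab}=z_b/z_a-1,\qquad S^{ab}=Sz_b/z_a,\qquad h(P,Q)=\|\sqrt P-\sqrt Q\|_2 .$$
We use the standard inequalities $d_{TV}^2\le h^2\le \mathrm{KL}\le\chi^2$.

**Definition 1 (Ternary norm).** For a law $\rho$, let $\chi_\rho(f)=\big(\sum_xf(x)^2/\rho(x)\big)^{1/2}$.

Thus $\chi_\rho(P-Q)^2$ is the ternary $|\chi|^2$-divergence of $(P,Q,\rho)$. By Cauchy–Schwarz, $\|f\|_1\le\chi_\rho(f)$, and pushing $f$ and $\rho$ through the same map does not increase the norm. Hence $\chi_{\rho\rho'}(ff')\le\chi_\rho(f)\chi_{\rho'}(f')$.

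We also use polynomials $F$ in formal variables $W_{ab}$, and write $F(w)$ for their value at $W_{ab}=w_{ab}$. A Hilbert seminorm $\|\cdot\|$ on linear forms extends to polynomials as follows. A homogeneous polynomial receives the Hilbert tensor norm of its symmetric coefficient tensor, and the norms of the homogeneous parts are added. Symmetrization is a contraction, so $\|FF'\|\le\|F\|\|F'\|$.

**Lemma 1 (Comparison).** Let $S=S_1\cdots S_D$ and $\rho=\rho_1\cdots\rho_D$ be products of laws. Suppose that $\chi_{\rho_l}(F(w)S_l)\le\|F\|$ for all $l$ and all linear $F$.

For $i\le N$, let $U_i(t)=1+tv_i+t^2y_i$. Here $v_i$ is linear, $y_i$ has degree at most two and no constant term, $\|v_i\|\le1/4$, $\|y_i\|\le1/8$, and $1+v_i(w)+y_i(w)$ is a law. Let $G$ be the product of these $N$ laws, and let $\Lambda_{i,d}$ be the coefficient of $t^d$ in $\log U_i(t)$. Let primes denote a second such system of length $N$.

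Put $J=D-2$ and $\Delta_{s,d}=\sum_{i\le s}(\Lambda_{i,d}-\Lambda'_{i,d})$, and assume
$$\sum_{d=1}^J2^d\|\Delta_{s,d}\|\le1\quad\text{for all }s\le N.\tag{1}$$
Then $(G-G')S=G'f+R$, where $f$ has total mass zero and, with $\Delta=\sum_{d\le J}\|\Delta_{N,d}\|$,
$$\|f\|_1\le2\Delta,\qquad \chi_\rho(f)\le2\Delta\prod_l\chi_{\rho_l}(S_l),\qquad\|R\|_1\le6N2^{-J}.$$

We prove Lemma 1 in Appendix A. The next three results are known.

**Lemma 2 (Structure [DKT15, Theorem 5 and Definition 6]).** Every $(n,k)$-PMD is $\epsilon$-close to the law of $\hat G+Y$, where $Y$ is an independent $(n_0,k)$-PMD with $n_0\le\mathrm{poly}(k/\epsilon)$, and $\hat G$ is obtained as follows. The coordinates are divided into blocks, each containing one pivot. A Gaussian vector $G$ has a constant integer sum on each block, and its covariance on the non-pivot coordinates is at least $I/k$. These coordinates are rounded to the nearest integer, and the pivots are set to preserve the block sums.

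**Lemma 3 (Two-hop distance oracle [TZ05]).** For every pseudometric $h$ on $[k]$, there is a set $\Gamma$ of $O(k\log k)$ ordered pairs with the following property. For all $a,b$, some $c$ satisfies $(a,c),(c,b)\in\Gamma$ and $h(a,c)+h(c,b)\le O(\log k)\,h(a,b)$.

**Lemma 4 (Hypothesis selection [DL01]).** If a finite list $\mathcal H$ contains a law $\epsilon$-close to the target, then $O(\log|\mathcal H|/\epsilon^2)$ samples suffice to select an $O(\epsilon)$-close law with probability $0.95$.

### 2.1 Problem formulation

Let $N^*(n,k,\epsilon)$ be the least number of independent samples from which some estimator, for every $(n,k)$-PMD, returns a law within total variation distance $\epsilon$ with probability at least $0.9$. Throughout, $k\ge2$ and $\epsilon\le1/10$.

## 3 Main Results

**Theorem 1 (Upper Bound).** For all $n,k,\epsilon$ and every integer $j\ge2$,
$$N^*(n,k,\epsilon)\le\frac{\min\{nk,\ k^j+k^2\epsilon^{-2/j}\}}{\epsilon^2}\,\log^{O(j)}(k/\epsilon).$$

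**Theorem 2 (Lower Bound).** For every integer $j\ge1$, there is a constant $C_j$ such that, for all $n,k,\epsilon$,
$$N^*(n,k,\epsilon)\ge\frac{\min\{nk,\ k^{j+1},\ k^2\epsilon^{-2/j}\}}{\epsilon^2\log^{C_j}(k/\epsilon)}.$$

**Theorem 3 (Dimension-accuracy trade-off).** Fix $A>0$. For all $n$, $k$ and $\epsilon\ge k^{-A}$, up to a factor $(\log k)^{O_A(1)}$,
$$N^*(n,k,\epsilon)\ \asymp\ \frac1{\epsilon^2}\min\Big\{nk,\ \min_{j\ge2}\big(k^j+k^2\epsilon^{-2/j}\big)\Big\}.$$

*Proof.* Take the least $j\ge2$ with $k^2\epsilon^{-2/j}\le k^{j+1}$, so that $j=O_A(1)$. This $j$ attains the inner minimum within a factor of two. Apply Theorem 1 with it. If $k^2\epsilon^{-2/j}\ge k^j$, apply Theorem 2 with $j$. Otherwise $j\ge3$, and we apply Theorem 2 with $j-1$. ∎

**Remark 1.** For large $n$, the first four regimes are as follows.

| Accuracy | Samples, up to logarithms |
|---|---|
| $\epsilon\ge k^{-1}$ | $k^2/\epsilon^3$ |
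| $k^{-3/2}\le\epsilon\le k^{-1}$ | $k^3/\epsilon^2$ |
| $k^{-3}\le\epsilon\le k^{-3/2}$ | $k^2/\epsilon^{8/3}$ |
| $k^{-4}\le\epsilon\le k^{-3}$ | $k^4/\epsilon^2$ |

## 4 Proof of Theorem 1: Upper Bound

The proof has two parts: a covering theorem, and a localization step that removes its dependence on $n$.

**Theorem 4 (Cover).** For every $j\ge2$, the $(n,k)$-PMDs have an $\epsilon$-cover consisting of $(n,k)$-PMDs, of logarithmic size at most $(k^j+k^2\epsilon^{-2/j})\log^{O(j)}(nk/\epsilon)$.

We prove this in Section 5. When the minimum in Theorem 1 is $nk$, it suffices to grid the $nk$ parameters and use Lemma 4.

In the other case, we may assume $\epsilon\le0.01$. Let $P$ be the approximant from Lemma 2, with Gaussian parameters $(\mu,\Sigma)$. A draw from $P$ is within Euclidean distance $B=\mathrm{poly}(k/\epsilon)$ of the underlying Gaussian draw.

By the VC inequality, $O(k)$ samples estimate all halfspace probabilities within $0.01$, with probability $0.95$. Choose any law $P'$ of the form in Lemma 2 that agrees with these estimates within $0.02$. One exists because $P$ qualifies. Let its parameters be $(\mu',\Sigma')$. For a unit vector $u$, let $s_u,s'_u$ be the two Gaussian standard deviations in direction $u$. Since $\Phi(2)-0.04>\Phi(1)$, where $\Phi$ is the normal distribution function, comparing quantiles in directions $\pm u$ gives
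$$|\langle u,\mu-\mu'\rangle|+s_u\le2s'_u+2B.\tag{2}$$
The same inequality holds with $P$ and $P'$ exchanged.

Guess the blocks and pivots of $P$, in at most $k^k$ ways. The direction of a block sum has $s_u=0$, so the exchanged form of (2) leaves $\mathrm{poly}(k/\epsilon)$ choices for each sum. On the non-pivot coordinates, put $\Omega=\Sigma'+B^2I$. There, (2) and $\Sigma\succeq I/k$ give
$$\frac{\Omega}{8+9kB^2}\preceq\Sigma\preceq8\Omega,\qquad\|\Omega^{-1/2}(\mu-\mu')\|_2^2\le8 .$$
After whitening by $\Omega$, a grid of $(k/\epsilon)^{O(k^2)}$ points covers these Gaussians within $\epsilon$, by the formula for their KL divergence. Rounding does not increase the distance. Combine this grid with the cover of the component $Y$ from Theorem 4, apply Lemma 4, and rescale $\epsilon$ by a constant. ∎

## 5 Proof of Theorem 4: Covering the Shuffled Histogram

Set $L=\lceil C_0\log(nk/\epsilon)\rceil$ for a large constant $C_0$, and set $\beta=1/L$. In this section, $A\lesssim B$ means $A\le L^cB$ for an absolute constant $c$ independent of $C_0$. At a cost of $\epsilon$, we assume that all client probabilities are multiples of $1/\lceil nk/\epsilon\rceil$. A *unit* is a list of clients, and its law is their product.

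**Definition 2 (Frame).** A frame consists of:

- weights $\sigma_{ab}\in[e^{-L},e^L]$ that are powers of two;
- a set $\Gamma$ of at most $kL$ ordered pairs;
- for each $(a,b)$, a pair $(v_{ab},y_{ab})$ equal either to $(0,W_{ab})$ or to $(W_{ac}+W_{cb},\,W_{ac}W_{cb})$ for some $c$ with $(a,c),(c,b)\in\Gamma$.

In both cases $v_{ab}(w)+y_{ab}(w)=w_{ab}$. A frame takes $\lesssim k^2$ bits to describe. We write $|F|$ for the sum of the absolute coefficients of $F$, each weighted by the value of its monomial at $\sigma$.

**Definition 3 (Smooth laws and light clients).** A law $S$ is *smooth* for a frame if some law $\rho$ satisfies $L\,\chi_\rho(w_{ab}S)^2\le\sigma_{ab}^2$ for all $a,b$. A client $p$ is *$\theta$-light* if there are a base letter $a$ and an exceptional set $Z\subset[k]$ such that
$$|Z|\le k\theta^2,\qquad p(Z)\le\theta^4,\qquad|v|\le\theta,\qquad|y|\le\theta^2,$$
where $\tilde p=p(\cdot\mid Z^c)$, $v=\sum_b\tilde p_bv_{ab}$ and $y=\sum_b\tilde p_by_{ab}$. Note that $\tilde p=z_a(1+v(w)+y(w))$.

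We first reduce to light clients, and then encode them.

**Theorem 5 (Reduction to light clients).** Let $n^{-1/2}\le\theta\le1/100$. For any set of at most $n$ clients, there are a frame and a pool of $\lesssim k/\theta^2$ of these clients with two properties. The pool splits into $L$ smooth units, and every client outside it is $\theta$-light.

**Theorem 6 (Encoding light clients).** Let $\theta\le\theta_0:=\frac1{100}\min\{\epsilon^{1/j},k^{1-j/2}\}$. Fix a frame and a product $S$ of $L$ laws that are smooth for it. Units of $N\lesssim k/\theta^2$ clients, all $\theta$-light, can be encoded in $\lesssim(kL)^j+k^2\epsilon^{-2/j}$ bits so that the following holds. Two units $G,G'$ with the same code have the same size, and $\|(G-G')S\|_1=O(\epsilon/L^3)$.

*Proof of Theorem 4.* Put $\theta_t=2^{-t}\theta_0$. Remove successive pools $A_0,A_1,\dots$ by applying Theorem 5 at level $\theta_t$ to the remaining clients. At the first $T$ with $\theta_T<n^{-1/2}$, let $A_T$ be a single unit containing all remaining clients. Then $|A_t|\lesssim k/\theta_t^2$, the clients of $A_{t+1}$ are $\theta_t$-light for frame $t$, and there are $O(L^2)$ units.

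Record all the frames, and record the units of $A_0$ exactly. This takes $\lesssim k^2/\theta_0^2\lesssim k^j+k^2\epsilon^{-2/j}$ bits.

Now proceed through $t=1,\dots,T$. Suppose the units of $A_{t-1}$ have been replaced by units known to the decoder and smooth for frame $t-1$. Let $S$ be their product, and record the code from Theorem 6 for each unit of $A_t$. Replace that unit by a canonical unit that has the same code and, if $t<T$, is smooth for frame $t$. One exists because the original unit qualifies.

Each replacement changes the current product by $O(\epsilon/L^3)$, since that product contains the factor $S$. The errors sum to at most $\epsilon$, and the final product is determined by the recorded bits. ∎

### 5.1 Proof of Theorem 5: Reduction to Light Clients

For a law $S$, define
$$h_S(a,b)=h(z_aS,z_bS),\qquad\kappa_S(a,b)=\min\{K\ge1:\|S^{ab}\wedge KS\|_1\ge\beta\},$$
with $\min\emptyset=\infty$. The first quantity is a pseudometric. Neither increases when $S$ is multiplied by a law. Also, $h_S\le1/2$ implies $\kappa_S=1$.

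We say that $(p,a)$ is *$r$-hidden* by $S$ if $\sum_bp_bh_S(a,b)^2\le r$ and some set $Z$ satisfies
$$|Z|\le kr,\qquad p(Z)\le r^2,\qquad\sum_{b\notin Z:\ \kappa_S(a,b)>1}p_b\min\{\sqrt{\kappa_S(a,b)},k\}\le r.\tag{3}$$
This property is preserved when $S$ is multiplied by a law. The next lemma takes the place of local differential privacy.

**Lemma 5 (Most clients are hidden).** Consider at most $n$ clients $p_i$, and let $S_{-i}$ be the product of all but the $i$th. Give the pair $(i,a)$ weight $p_{ia}$. For $r\le1$, the pairs for which $(p_i,a)$ is not $r$-hidden by $S_{-i}$ have total weight $\lesssim k/r$.

*Proof.* Put $r_0=r/L$. Let $X_i$ be the independent draws and $X$ their sum. For client $i$, the symbols $h$ and $\kappa$ refer to $S_{-i}$. Each of the first three steps discards pairs of weight $\lesssim k/r_0$.

*Step 1: Hellinger distances.* Independence gives $\sum_iI(X_i;X)\le H(X)\le k\log(n+1)$. The inequality $h^2\le\mathrm{KL}$ and the triangle inequality through the law of $X$ give $\sum_{a,b}p_{ia}p_{ib}h(a,b)^2\le4I(X_i;X)$. By Markov's inequality, we may discard the pairs with $\sum_bp_{ib}h(a,b)^2>r_0$.

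*Step 2: Exposed letters.* Draw independent letters $A_l\sim p_l$, and put $\lambda^i_{ab}=\sum_{l\ne i}\mathbf 1\{A_l=a\}p_{lb}$. Call $b$ *exposed* for $(i,a)$ if $\Pr[\lambda^i_{ab}<L^3p_{ib}]>\beta$.

Fix $a,b$. In every outcome, at most $L^3+1$ clients have both $A_i=a$ and $\lambda^i_{ab}<L^3p_{ib}$, since each contributes more than a fraction $1/(L^3+1)$ of $\sum_l\mathbf 1\{A_l=a\}p_{lb}$. As $A_i$ is independent of $\lambda^i_{ab}$,
$$\sum_ip_{ia}\mathbf 1\{b\text{ exposed for }(i,a)\}\le L(L^3+1).$$
Summing over $a,b$, we may discard the pairs with more than $kr_0$ exposed letters.

*Step 3: Large likelihood ratios.* Let $\mathcal K=\{400\cdot4^s:s\ge0\}\cap[1,k^2]$, and fix $K\in\mathcal K$. For a pair $(i,a)$, let $F_K=\{b:\kappa(a,b)>K\}$, with the exposed letters removed if $K>r_0^{-2}$. Call the pair *bad* if $p_i(F_K)>r_0/\sqrt K$. We claim that the total weight $\Psi$ of bad pairs is less than $60kL^2/r_0$.

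Suppose not. Set $\nu=30k/\sqrt K$ and $\eta=2\nu/\Psi\le\beta^2r_0/\sqrt K$. For a bad pair, put $q=p_i(\cdot\mid F_K)$ and $Q_{i,a}=(1-\eta)z_a+\eta q$. For other pairs, put $Q_{i,a}=z_a$. Since $\eta q\le p_i$, we have $\sum_ap_{ia}Q_{i,a}\le2p_i$. Hence there is a mixture decomposition
$$p_i=\tfrac12\sum_ap_{ia}Q_{i,a}+\tfrac12p_i^{\rm rest}.$$
Let $\omega_i$ reveal the component. For the last component, let it also reveal the outcome.

Given $\omega$, the sum $X$ is determined by two histograms: the origins and the destinations of the clients that moved away from their revealed letter $a$. Each histogram has expected total $\nu$. The geometric law maximizes entropy for a given mean, so each has entropy at most $\nu\log(e(1+k/\nu))$. By independence,
$$\sum_iI(X_i;X\mid\omega_i)\le\sum_iI(X_i;X\mid\omega)\le H(X\mid\omega)\le2\nu\log(e(1+k/\nu)).$$

For a bad pair, write $S=S_{-i}$, $P_b=S^{ab}$, $\bar P=\sum_bq_bP_b$ and $M=(1-\eta)S+\eta\bar P$. This pair contributes at least $\frac12p_{ia}\eta\sum_bq_b\mathrm{KL}(P_b\|M)$ to the left side. Draw a bad pair in proportion to its weight, then $b\sim q$, then $x\sim P_b$. Since $K\ge400$, the variable $\xi=\log(P_b(x)/M(x))$ satisfies
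$$\mathbb E\xi\le2\log\big(e(1+\sqrt K/30)\big)\le\log(K/2)-2 .$$
Moreover, $\Pr[\xi<-t]\le e^{-t}$, so $\mathbb E\xi_+\le\log(K/2)-1$. By Markov's inequality, the event $\mathcal A=\{P_b(x)\le KM(x)/2\}$ satisfies
$$\Pr[\mathcal A]\ge1/\log(K/2)>5\beta.\tag{4}$$

We now bound this probability from above for each fixed bad pair. Let $E=\{x:\eta\bar P(x)>S(x)\}$. On $\mathcal A\setminus E$ we have $P_b\le KS$, which has probability less than $\beta$ because $\kappa(a,b)>K$. On $\mathcal A\cap E$ we have $P_b\le K\eta\bar P$, which has probability at most $K\eta$. If $K\le r_0^{-2}$, then $K\eta\le\beta$, contradicting (4).

If $K>r_0^{-2}$, we show instead that $\bar P(E)\le4\beta$. Generate $X'\sim S$ by letting each client $l\ne i$ keep $A_l$ with probability $1-\beta$ and redraw from $p_l$ otherwise. Let $N_b$ count the clients with $A_l=a$ that redraw and obtain $b$, and write $\lambda_b=\lambda^i_{ab}$. For any $l$ with $A_l=a$ and $p_{lb}>0$,
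$$\Pr[X'+e_b-e_a\in E\mid A]\le\beta+\frac{\Pr[X'\in E,\ l\text{ redraws and obtains }b\mid A]}{\beta p_{lb}}.$$
Average over these $l$ with weights $p_{lb}/\lambda_b$. No letter of $F_K$ is exposed, so
$$\bar P(E)\le2\beta+\mathbb E\big[V\mathbf 1\{X'\in E\}\big],\qquad V=\sum_{b\in\mathrm{supp}(q):\ \lambda_b\ge L^3p_{ib}}\frac{q_bN_b}{\beta\lambda_b}.$$
Given $A$, the variable $V$ is a sum of independent contributions from the clients and has mean at most one. Using $q_b\le p_{ib}/\eta$ and summing over the same letters,
$$\mathbb E[V^2\mid A]\le1+\sum_b\frac{q_b^2}{\beta\lambda_b}\le1+\frac{\beta^2}\eta .$$
Since $S(E)\le\eta\le\beta^2$, Cauchy–Schwarz gives $\bar P(E)\le2\beta+\sqrt{\eta+\beta^2}\le4\beta$. This again contradicts (4), which proves the claim. Discard the bad pairs for every $K\in\mathcal K$.

*Step 4: The remaining pairs are hidden.* If $kr_0<1$, no letter is exposed, and we take $Z=\emptyset$. Otherwise, let $K_*$ be the largest element of $\mathcal K$ not exceeding $r_0^{-2}$, and let $Z$ consist of the exposed letters with $\kappa>K_*$. Then $|Z|\le kr_0$ and $p_i(Z)\le2r_0^2$.

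In both cases, $\{b\notin Z:\kappa>K\}\subset F_K$ for all $K\in\mathcal K$. Step 1 gives $p_i\{\kappa>1\}\le4r_0$. Since
$$\min\{\sqrt\kappa,k\}\le20+\sum_{K\in\mathcal K}2\sqrt K\,\mathbf 1\{\kappa>K\},$$
the sum in (3) is at most $(80+2|\mathcal K|)r_0\le r$. ∎

**Choosing the pool.** Put $g=L^3$ and $r=\theta^2/L^c$ for a large absolute constant $c$. Choose $g$ disjoint random groups of $s$ clients, a further random client $i$, and $a\sim p_i$. Each group together with $i$ is a random set in which $i$ is a uniform member. By Lemma 5, for a suitable $s\lesssim k/r$, each group fails to $r$-hide $(p_i,a)$ with probability at most $1/(2g)$.

Hence, for some choice of groups, at least half of the other clients have a base letter with which they are hidden by all $g$ groups. Repeat on the clients that are neither chosen nor hidden, and merge the $l$th groups of all rounds. When at most $gs$ such clients remain, add them to the first group. After $O(\log n)$ rounds, we have a pool of size $\lesssim k/r$. Every outside client has a base letter with which it is hidden by every group. Arrange the groups into $L$ units of $L^2$ groups each.

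**Smoothness.** Let $h$ and $\kappa$ now denote the maxima over the groups. Fix a unit $S=T_1\cdots T_{L^2}$ and letters $a,b$ with $\kappa<\infty$. Put $z=z_b/z_a$, and write $zT_l=C_l+zB_l$ with $C_l=zT_l\wedge\kappa T_l$. Then $0\le B_l\le T_l$ and $\|B_l\|_1\le1-\beta$. Telescoping gives
$$zS=\sum_lB_1\cdots B_{l-1}C_lT_{l+1}\cdots T_{L^2}+zB_1\cdots B_{L^2}.$$
The sum is pointwise at most $L^2\kappa S$. Therefore $R_{ab}=(S^{ab}-L^2\kappa S)_+$ has mass at most $(1-\beta)^{L^2}\le e^{-L}$.

Choose a law $\rho$ that dominates $S/3$, every $S^{ab}/(3k^2)$, and $R_{ab}/(3k^2\|R_{ab}\|_1)$ for every nonzero $R_{ab}$. Then $\chi_\rho(w_{ab}S)\le4k$ for all $a,b$. For finite $\kappa$, factoring a difference of squares gives $\chi_S(S^{ab}\wedge L^2\kappa S-S)\le2L\sqrt\kappa\,h$. Thus
$$\chi_\rho(w_{ab}S)\le\min\{4k,\ 4L\sqrt{\kappa(a,b)}\,h(a,b)\}+2ke^{-L}.$$
Let $\sigma_{ab}$ be $\sqrt L$ times the right side, rounded up to a power of two. All $L$ units are then smooth.

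**Lightness.** Apply Lemma 3 to $h$. If $h(a,b)\le1/(2L)$, use the two-hop form of $(v_{ab},y_{ab})$. Both hops then have $h\le1/2$, and hence $\kappa=1$. As $ke^{-L}\le r$, this gives $\sigma_{ac},\sigma_{cb}\lesssim h(a,b)+r$. For all other pairs, use $(0,W_{ab})$.

For an outside client, let $Z$ be the union of its $g$ sets in (3), so that $|Z|\le gkr$ and $p(Z)\le gr^2$. We have $\sum_bp_bh(a,b)^2\le gr$. The two-hop terms therefore contribute $\lesssim\sqrt r$ to $|v|$ and $\lesssim r$ to $|y|$. The other letters have total probability $\lesssim r$ and satisfy $\sigma_{ab}\lesssim\min\{\sqrt\kappa,k\}$. By (3), they contribute $\lesssim r$ to $|y|$. For large $c$, the client is $\theta$-light. ∎

### 5.2 Proof of Theorem 6: Encoding Light Clients

Write $S=S_1\cdots S_L$, with reference laws $\rho_l$ from Definition 3. For linear $F$, set $\|F\|^2=\sum_l\chi_{\rho_l}(F(w)S_l)^2$. Smoothness gives $\|F\|\le|F|$ for all polynomials. Put $J=L-2$ and $\delta=\epsilon/L^3$.

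Let $a_i,Z_i,v_i,y_i$ witness the lightness of client $i$, and define $\Lambda_{i,d}$ as in Lemma 1. Comparison with $-\log(1-\theta t-\theta^2t^2)$ gives $|\Lambda_{i,d}|\le(2\theta)^d$.

**Ordering.** Divide the clients into blocks of size at most $\lfloor(100\theta)^{-2}\rfloor$, with all but the last block full. There are $\lesssim k$ blocks. Within a block, the centered vectors $v_i-\bar v$ sum to zero. We may therefore order them so that each has nonpositive inner product with the preceding partial sum. All their partial sums then have norm at most $(\sum_i\|v_i-\bar v\|^2)^{1/2}\le1/100$.

**Rounding.** Let $B=L^Ck^2\epsilon^{-2/j}$ for a large constant $C$. For $d\le J$, expand $\Lambda_{i,d}$ in monomials normalized to have $|\cdot|=1$. Round each coefficient independently and without bias to an adjacent multiple of $\gamma_d=N(2\theta)^d/B$. Call the result $\hat\Lambda_{i,d}$, and put $\mathcal E_{i,d}=\Lambda_{i,d}-\hat\Lambda_{i,d}$.

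A rounded coefficient $x$ has variance at most $\gamma_d|x|$. Doob's inequality, applied to each homogeneous part, gives
$$\mathbb E\max_s\Big\|\sum_{i\le s}\mathcal E_{i,d}\Big\|\le\frac{2JN(2\theta)^d}{\sqrt B}\lesssim\frac{k(2\theta)^{d-2}}{\sqrt B}.\tag{5}$$

Let $I$ contain each $i$ independently with probability $p_i(Z_i)\le\theta^4$. Define
$$Y(I)=\sum_{d=1}^J2^d\max_s\Big\|\sum_{i\le s,\ i\in I}\mathcal E_{i,d}\Big\|.$$
Restricting to $I$ multiplies the bound (5) by $\theta^2$. For $j=2$, this gives $\mathbb EY\lesssim k\theta/\sqrt B\le\epsilon L^{-C/2}$. For $j\ge3$, we have $k\theta^2<1$, so all $Z_i$ are empty and $Y=0$.

The expected total of the absolute rounded coefficients, each measured in units of its $\gamma_d$, is at most $JB$. By Markov's inequality and $2\theta\le\epsilon^{1/j}$, we can fix a rounding for which this total is at most $5JB$ and
$$\sum_{d=2}^J2^d\max_s\Big\|\sum_{i\le s}\mathcal E_{i,d}\Big\|\le\frac1{10},\qquad\sum_{j<d\le J}\Big\|\sum_i\mathcal E_{i,d}\Big\|\le\delta,\qquad\mathbb E_IY\le\delta.\tag{6}$$

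**The code.** We record four items.

1. The number $N$, the vector $\sum_ie_{a_i}$, and all tuples $(i,a_i,b,p_{ib})$ with $b\in Z_i$. This takes $\lesssim k^2$ bits.
2. The partial sums of the $v_i$ at the ends of blocks, within $1/100$ in $|\cdot|$. They lie in a space of dimension $|\Gamma|$, so this takes $\lesssim k^2$ bits.
3. The sums $\sum_i\Lambda_{i,d}$ for $d\le\min\{j,J\}$, within $\delta/J$ in $|\cdot|$. Each lies in the span of products of $d-2s$ variables from $\Gamma$ and $s$ of the polynomials $y_{ab}$, for $0\le s\le d/2$. This span has dimension at most $d(kL)^d$, so the item takes $\lesssim(kL)^j$ bits.
4. All the $\hat\Lambda_{i,d}$. They are described by at most $5JB$ signed monomials with their indices, so this takes $\lesssim B$ bits.

**Comparison.** Take two units with the same code. By item 1, we can couple them so that the same set $I$ of clients draws the same exceptional letters. Conditional on these draws, both units are the same translate of products of the form in Lemma 1, with $U_i=U_i'=1$ for $i\in I$.

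By item 2 and the ordering, the partial sums of $v_i-v_i'$ over all clients have norm at most $0.04$. With item 4 and (6), the left side of (1) is therefore at most $0.08+0.2+Y+Y'$. By item 3 and (6), $\Delta\le4\delta+Y+Y'$.

The event $Y+Y'>1/2$ has probability at most $4\delta$. Outside it, Lemma 1 applies. Averaging over the exceptional draws gives
$$\|(G-G')S\|_1\le O(\delta)+6N2^{-J}=O(\delta).\qquad∎$$

## 6 Proof of Theorem 2 (Lower Bound)

Fix $q\ge2$. In this section, constants depend only on $q$.

**Lemma 6 (Hard family).** Let $D$ be an integer that is at least a sufficiently large constant times $\log(k/\epsilon)$. Let $m,d$ be positive integers with
$$qm\le k/2,\qquad d\le m^{q-2},\qquad n_1:=dm\ge k^{q-2}D.$$
Let $\alpha\in[\epsilon,1]$ and $\gamma=\alpha d^{-(q-1)/2}$. There are $e^{\Omega(n_1k)}$ PMDs, each with $n_1(1+D^2)$ clients, and a law $M^\circ$ such that:

(a) each PMD is within total variation distance $\zeta=e^{-D/20}$ of a law whose $\chi^2$-divergence from $M^\circ$ is at most $\tau^2$, where $\tau=C\gamma D^{-q/2}$;

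(b) their pairwise total variation distances are $\Omega(\gamma D^{-3q/2})$.

*Proof.* **Construction.** We use a dummy letter $0$, a set $\mathcal C$ of $k_0=\lfloor k/2\rfloor$ letters, and $q-1$ copies of $\mathbb Z_m$, whose letters we call *hubs*. Choose $d$ distinct offset vectors in $\mathbb Z_m^{q-2}$. The tuples $(x,x+o_2,\dots,x+o_{q-1})$ give $n_1$ distinct hub sets $H_i$, and each hub belongs to $d$ of them.

For a sign matrix $s\in\{\pm1\}^{n_1\times k_0}$, client $i$ puts mass $1/(2q)$ on each hub of $H_i$ and mass $(1+\alpha s_{ic})/(4qk_0)$ on each $c\in\mathcal C$. The remaining mass, at least $1/2$, goes to $0$.

Let $\pi$ put mass $1/2$ on $0$, mass $1/4$ uniformly on the hubs, and mass $1/4$ uniformly on $\mathcal C$. Set $\ell=n_1D$. Let $M_s$ be the product of the $n_1$ clients and $\pi^{\ell D}$.

**The ternary norm.** For identical clients we use the special-case calculation of [GDD21]. Take $F=\sum_{a\ne0}v_aW_{0a}$, and put $v_0=-\sum_{a\ne0}v_a$ and $|v|_\pi^2=\sum_{a\ne0}v_a^2/\pi_a$. Let $\rho'=\pi^{\ell+1}/z_0$. The density of $F(w)\pi^\ell$ with respect to $\rho'$ is the average of $v_a/\pi_a$ over $\ell+1$ independent letters $a\sim\pi$. Its second moment is at most $2|v|_\pi^2/\ell$, and its square is always at most $8k|v|_\pi^2$.

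We have $\rho'\le2\pi^\ell$ unless fewer than a quarter of these letters are $0$, which has probability at most $e^{-\ell/8}$. Put $\rho_1=(1-e^{-\ell/16})\pi^\ell+e^{-\ell/16}\rho'$. Splitting according to this event gives
$$\chi_{\rho_1}(F(w)\pi^\ell)\le3|v|_\pi/\sqrt\ell=:\|F\|.$$
Also, $\chi_{\rho_1}(\pi^\ell)^D\le2$.

**Proof of (a).** Use Lemma 1 with $S_l=\pi^\ell$ and $U_i=1+tu_i$, where $u_i=\sum_{a\ne0}p_{ia}W_{0a}$. For uniformly random $s$,
$$\|u_i\|\le\theta:=5/\sqrt{dD},\qquad\|u_i-\mathbb Eu_i\|\le\alpha/\sqrt\ell .$$
Hence $\Lambda_{i,r}=\pm u_i^r/r$ has variance at most $\theta^{2r-2}\alpha^2/\ell$. By Doob's inequality and a union bound over $r$, at least two thirds of the sign matrices satisfy
$$\max_t\Big\|\sum_{i\le t}(\Lambda_{i,r}-\mathbb E\Lambda_{i,r})\Big\|\le\frac{4\alpha(2\theta)^{r-1}}{\sqrt D}\quad\text{for all }r\ge1 .$$
Any two such matrices satisfy (1).

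The power sums $\sum_iu_i^r$ for $r<q$ are determined by $O(k^{q-1})$ integers in $[-n_1,n_1]$. These are the sums $\sum_{i:H_i\supset H}\prod_{c\in B}s_{ic}$ with $|H|+|B|<q$. Since $n_1\ge k^{q-2}D$, the pigeonhole principle gives at least $2^{n_1k_0}e^{-n_1k_0/16}$ of the above matrices with identical power sums below order $q$. A Hamming ball of radius $n_1k_0/4$ has at most $2^{n_1k_0}e^{-n_1k_0/8}$ points. We may therefore keep at least $e^{n_1k_0/16}$ matrices at pairwise distance at least $n_1k_0/4$.

Fix one kept matrix, and obtain $M^\circ$ from its PMD by replacing $\pi^{\ell D}$ with $\rho_1^D$. Only orders $r\ge q$ contribute to $\Delta$. Lemma 1 therefore gives
$$M_s=(1+f_s)M^\circ+R_s,\qquad\mathbb E_{M^\circ}f_s=0,\quad\mathbb E_{M^\circ}f_s^2\le\tau^2,\quad\|R_s\|_1\le\zeta .$$
Normalizing $(1+f_s)_+M^\circ$ proves (a). Since $\zeta\le\tau^2$, we also obtain $h(M_s,M_{s'})=O(\tau)$.

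**Proof of (b).** Fix two distinct members $M=M_s$ and $M'=M_{s'}$, and ignore coordinate $0$. For a set $B$ of letters, define the Appell polynomial
$$P_B(x)=\partial_t^B\,\frac{e^{\langle t,x\rangle}}{\mathbb E_{M'}e^{\langle t,X\rangle}}\Big|_{t=0}.$$
It is multi-affine. With $\nabla_af(x)=f(x+e_a)-f(x)$, we have $\nabla_aP_B=P_{B\setminus a}$ for $a\in B$.

The cumulants of $M$ and $M'$ agree below order $q$. Thus $P_B$ has mean zero under both laws when $0<|B|<q$. For $|B|=q$, its mean is zero under $M'$, and its mean under $M$ is
$$(-1)^{q-1}(q-1)!\sum_i\Big(\prod_{a\in B}p_{ia}-\prod_{a\in B}p'_{ia}\Big).$$
Consequently, the test function $\phi=\frac12\sum_{i,c}(s_{ic}-s'_{ic})P_{H_i\cup\{c\}}$ satisfies
$$\mathbb E_{M'}\phi=0,\qquad|\mathbb E_M\phi|=\Theta(\alpha n_1).\tag{7}$$

We next bound its fourth moment under either law. The coordinate means are at most $\mu_a$, where $\mu_a=2dD^2$ for hubs and $\mu_a=2n_1D^2/k_0$ on $\mathcal C$. Every client draws $0$ with probability at least $1/2$, so the Efron–Stein inequality gives $\operatorname{Var}f\le2\sum_a\mu_a\mathbb E(\nabla_af)^2$. Applying this to $f$ and to $(f-\mathbb Ef)^2$ yields
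$$\|f-\mathbb Ef\|_4^2\le C\sum_a\mu_a\|\nabla_af\|_4^2+C\Big(\sum_a\mu_a\|\nabla_af\|_4^4\Big)^{1/2}.\tag{8}$$

For a set $A$ of letters, let $V_A=\sum_{B\supset A}\prod_{a\in B\setminus A}\mu_a$, where $B$ ranges over the sets $H_i\cup\{c\}$. Then $\sum_{a\notin A}\mu_aV_{A\cup a}\le qV_A$. Also $V_{A\cup a}\le V_A$. For hubs this follows from $\mu_a\ge1$, and on $\mathcal C$ it follows from symmetry and $k_0\mu_a\ge1$.

Starting from $|A|=q$, downward induction with (8) gives $\|\nabla_A\phi\|_4^2=O(V_A)$ for $A\ne\emptyset$. One more application of (8), together with (7), gives
$$\|\phi\|_4^2=O(V_\emptyset)=O(n_1^2d^{q-1}D^{2q}).$$
Finally, Hölder's inequality gives
$$|\mathbb E_M\phi-\mathbb E_{M'}\phi|\le(\mathbb E_M\phi^4+\mathbb E_{M'}\phi^4)^{1/4}\,\|M-M'\|_1^{1/2}\Big(\sum_x\frac{(M-M')^2}{M+M'}\Big)^{1/4}.$$
The last sum is at most $2h(M,M')^2=O(\tau^2)$. Hence $\|M-M'\|_1=\Omega(\gamma^2D^{-2q}/\tau)$, which is (b). ∎

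*Proof of Theorem 2.* Put $n_{(j)}=\min\{n,k^j,k\epsilon^{-2/j}\}$ and $n_{(0)}=1$. We prove by induction on $j$ that $N^*\ge kn_{(j)}/(\epsilon^2\log^{C_j}(k/\epsilon))$. Deterministic clients can always be added, so the case $j=0$ is the standard $\Omega(k/\epsilon^2)$ bound for one client.

Let $j\ge1$ and $q=j+1$. Take $D=\Theta(\log(k/\epsilon))$ as in Lemma 6, and let $b$ be a large constant. If $n_{(j)}\le k^{j-1}D^{2b}$, then $n_{(j-1)}\ge n_{(j)}/D^{2b}$, and the induction hypothesis suffices. Otherwise, choose
$$(m,d)=\begin{cases}\big(\lfloor n_{(1)}/D^b\rfloor,\ 1\big)&\text{if }j=1,\\ \big(\lfloor k/(4j)\rfloor,\ \lfloor n_{(j)}/(kD^b)\rfloor\big)&\text{if }j\ge2.\end{cases}$$
These values satisfy the conditions of Lemma 6, use at most $n$ clients, and give $n_1=\Theta(n_{(j)}/D^b)$.

Set $\alpha=C'\epsilon d^{j/2}D^{3q/2}$, with $C'$ large enough that the separation in (b) exceeds $2\epsilon$. Suppose that $\alpha\le1$, which always holds when $j\ge2$. A successful learner then identifies the member of the family. If it uses $T\le n_1k/\epsilon^2$ samples, passing to the laws in (a) changes its success probability by at most $T\zeta\le0.1$. Fano's inequality gives $T\tau^2=\Omega(n_1k)$, and so
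$$T=\Omega\big(n_1k/(\epsilon^2D^{2q})\big).$$

The remaining case is $j=1$ with $\epsilon=\Omega(D^{-3})$. Let $t$ be a large constant times $D^6$. Apply Lemma 6 with $\alpha=1$ in dimension $\lfloor k/t\rfloor$, and place $t$ independent copies of each member on disjoint sets of letters. The resulting PMDs have at most $n$ clients and, by Hoeffding's inequality, pairwise distance at least $1/2$. One sample from such a PMD amounts to $t$ samples from the original. The same Fano argument gives $T\ge n_1k/D^{O(1)}$, which suffices because $\epsilon^{-2}=D^{O(1)}$. ∎

## Appendix A: Proof of Lemma 1

**Tensorization.** Let $F$ be homogeneous of degree $d\le D$, with symmetric coefficient tensor $T$. A tensor product of Hilbert space contractions is a contraction. Hence the signed measure
$$\sum_{e_1,\dots,e_d}T_{e_1\dots e_d}\,(w_{e_1}S_1)\otimes\dots\otimes(w_{e_d}S_d),$$
where each $e_l$ ranges over pairs of letters, has ternary norm at most $\|F\|$ with respect to $\rho_1\otimes\dots\otimes\rho_d$. Push it forward by addition, and multiply by $S_{d+1}\cdots S_D$. Summing over homogeneous parts, every polynomial of degree at most $D$ satisfies
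$$\|F(w)S\|_1\le\|F\|,\qquad\chi_\rho(F(w)S)\le\|F\|\prod_l\chi_{\rho_l}(S_l).\tag{9}$$
Here we used $\chi_{\rho_l}(S_l)\ge1$.

**Replacement.** Let $E_s(t)$ be the truncation at degree $J$ of $\exp(\sum_d\Delta_{s,d}t^d)$. Then $U_sE_{s-1}-U_s'E_s$ vanishes modulo $t^{J+1}$ and has degree at most $D$ in the variables $W$.

Give $\sum_dF_dt^d$ the submultiplicative seminorm $\sum_d2^d\|F_d\|$. In this seminorm, $U_s$ and $U_s'$ have size at most $2$, and (1) shows that each $E_s$ has size at most $e$. Therefore
$$\|U_s(1)E_{s-1}(1)-U'_s(1)E_s(1)\|\le4e\cdot2^{-J-1}\le6\cdot2^{-J}.$$

Now evaluate the hybrids $\big(\prod_{i\le s}U_i'\big)\big(\prod_{i>s}U_i\big)E_s$ at $t=1$ and $W=w$, and multiply them by $S$. The first is $GS$, and the last is $G'E_N(1)(w)S$. Multiplication by a law contracts $\|\cdot\|_1$, so by (9) consecutive hybrids differ by at most $6\cdot2^{-J}$.

Take $f=(E_N(1)-1)(w)S$. It has total mass zero because every $w_{ab}$ does. Since $\Delta\le1/2$ by (1), we have $\|E_N(1)-1\|\le e^\Delta-1\le2\Delta$, and (9) gives both bounds on $f$. ∎
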